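\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Short Proofs for Gaussian Mean Estimation\\ under Realizable Contamination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
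\maketitle

\begin{abstract}
We consider estimating the mean of $\cN(\mu,I_d)$ to error $\delta$ when an adversary may hide each sample with a probability that depends on its value and is at most $\eps$. Diakonikolas, Kane and Pittas \cite{DKP26} showed that this task has an information--computation gap in the Statistical Query model. We give a short, self-contained proof of their theorem. Our adversary is a single explicit trigonometric polynomial. One generating function identity shows that it matches $\Omega(\eps^2/\delta^2)$ Gaussian moments, which also removes a logarithmic loss from the original bound. We then reprove the accompanying upper bound with a plain eigenvector iteration, which starts at the sample mean and runs in time polynomial in its sample size for every $\eps\in(0,1)$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Observations often go missing for reasons related to their values. Assuming that data are Missing Completely At Random ignores this dependence, while allowing arbitrary dependence (Missing Not At Random) can make even the mean unidentifiable. Ma, Verchand, Berrett, Wang and Samworth \cite{MVB24} introduced the following model between these two extremes.

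\begin{definition}[Realizable $\eps$-contamination]\label{def:model}
Let $\eps\in(0,1)$ and let $P$ have density $p$ on $\R^d$. An $\eps$-corrupted version of $P$ is a distribution on $\R^d\cup\{\perp\}$ whose restriction to $\R^d$ has a density $f$ with $(1-\eps)p\le f\le p$. The remaining mass lies on the symbol $\perp$, which marks a missing sample.
\end{definition}

Our task is to estimate $\mu$ to Euclidean error $\delta$ from an $\eps$-corrupted version of $\cN(\mu,I_d)$. In contrast with Huber's model, every accuracy is attainable \cite{MVB24}, and for constant $\eps$ the sample complexity is roughly $d\,e^{\Theta(1/\delta^2)}$ \cite{VPHK26}. Efficient algorithms appear to need far more. The main theorem of Diakonikolas, Kane and Pittas \cite{DKP26} is a Statistical Query (SQ) lower bound corresponding to $d^{\widetilde\Omega(\eps^2/\delta^2)}$ samples, and they pair it with a nearly matching algorithm. Concurrently, Verchand, Pensia, Haque and Kuditipudi \cite{VPHK26} proved a lower bound of the same kind and gave a sum-of-squares algorithm for small constant $\eps$. Related work treats regression with contaminated responses \cite{DGKPX26} and samples with individually missing coordinates \cite{CKK26}.

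The hard instance of \cite{DKP26} is an approximate solution followed by a repair, and most of their proof goes into controlling these two stages. This suggests a question:
\begin{center}
\emph{Can a hard adversary be written down exactly, in one step?}
\end{center}
We show that it can, and that it gives a sharper bound.

\subsection{Our Results}

\paragraph{SQ Model Basics}
An SQ algorithm \cite{Kea98} sees the input distribution only through approximate expectations.

\begin{definition}[STAT Oracle]
Let $Q$ be a distribution on $\R^d\cup\{\perp\}$. Given a measurable query $\psi:\R^d\cup\{\perp\}\to[-1,1]$ and a tolerance $\tau>0$, the oracle returns some number within $\tau$ of $\E_Q[\psi]$.
\end{definition}

Algorithms may be adaptive and randomized. To solve a testing problem, an algorithm must be correct with probability at least $2/3$ for every admissible distribution and every valid oracle.

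\begin{theorem}[SQ lower bound]\label{thm:SQ}
Let $\eps\in(0,1)$ and $\delta>0$, and let $m,d$ be positive integers with $m\le \eps^2/(64\delta^2)$ and $d\ge(m\log d)^2$. Suppose an SQ algorithm distinguishes $\cN(0,I_d)$ from $\cN(\delta v,I_d)$, where $v$ is an unknown unit vector, under realizable $\eps$-contamination. Then it makes at least $e^{\sqrt d/8}/9$ queries, or some query of tolerance less than $d^{-m/8}$.
\end{theorem}

This contains \cite[Theorem 1.3]{DKP26}. That theorem gives $2^{d^{\Omega(1)}}$ queries or tolerance $d^{-m/16}$, under the same condition on $d$, for $\delta<c\eps$ and
\[
m=\lfloor c\gamma^2/\log\gamma\rfloor,\qquad \gamma=\tfrac1\delta\log\big(1+\tfrac{\eps/2}{1-\eps/2}\big),
\]
where $c$ is a small constant. Since $\eps/(2\delta)\le\gamma\le\eps/\delta$, this $m$ is admissible in Theorem~\ref{thm:SQ} once $c\le1/64$. The bound also applies to estimation, because an estimate with error below $\delta/2$ solves the testing problem.

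We also reprove the upper bound of \cite{DKP26}. Throughout the paper we write
\[
L:=\log\tfrac1{1-\eps},\qquad k:=(L/\delta)^2 .
\]

\begin{theorem}[Algorithmic result]\label{thm:alg}
Let $0<\delta\le\eps<1$. There is an algorithm that, given $\eps$, $\delta$ and $n=(2d)^{O(k)}/\eps^2$ samples from an $\eps$-corrupted version of $\cN(\mu,I_d)$, runs in time $\poly(n,d)$ and outputs $\widehat\mu$ with $\|\widehat\mu-\mu\|_2\le\delta$ with probability at least $0.9$.
\end{theorem}

In comparison, \cite[Theorem 1.4]{DKP26} uses $(kd)^{O(k)}/\eps^2$ samples and time $\exp(e^{\widetilde O(k)}/\eps^2)\,\poly(n,d)$. The exponents of $d$ in our two theorems agree up to a constant when $\eps$ is bounded away from $1$. Appendix~\ref{app:large}, which neither theorem needs, extends the lower bound to $m=\Omega(k)$ as $\eps\to1$.

\subsection{Our Techniques}

\paragraph{SQ lower bound}
Like \cite{DKP26,VPHK26}, we use the hidden-direction framework of \cite{DKS17}. It asks for a reweighting of $\cN(\delta,1)$, by a factor within $1\pm\eps/2$, whose first $m$ moments are those of $\cN(0,1)$. The construction of \cite{DKP26} first defines a density piecewise, so that it is Gaussian on a long interval, and fixes its mass by comparing tail integrals. It then adds a Legendre series on $[-1,1]$ to repair the moments, bounds the coefficients by further tail integrals, and checks that the repair fits in the remaining budget.

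We use no cutoff and no repair. Let $w(x-\delta)$ be the weight, and let $Z,G$ be independent standard Gaussians. In terms of generating functions, moment matching says that
\[
\E[w(t+Z)]=e^{-\delta t}+O(t^{m+1})\qquad\text{as }t\to0.
\]
Let $F$ be the expansion of $e^{-\delta t}$ in powers of $\sin(t/\sqrt{2m})$, stopped at degree $m$. We take
\[
w(x)=\E[F(x+iG)].
\]
The imaginary Gaussian cancels the real one, so the moments match exactly. Powers of the sine are bounded on the real line, and the imaginary shift costs only a factor $\E[e^{G^2/4}]=\sqrt2$. This gives $|w-1|=O(\delta\sqrt m)$.

Both ingredients are known in other settings. The formula $\E[F(x+iG)]$ is the classical inverse of the Weierstrass transform \cite{HW55}. Writing $t=\arcsin(\sin t)$ to turn a power series into a Fourier series with small coefficients is a device from quantum algorithms \cite{AGGW20,BHA26}. Our contribution is to combine them into a moment-matching construction.

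To pass from moments to queries, \cite{DKP26} invoke a general theorem of \cite{DKRS23}. We could do the same. Instead we include the standard correlation argument \cite{FGRVX17,DKS17}, averaged over a random direction as in \cite{BBHLS21}, since it takes half a page here.

\paragraph{Algorithmic result}
As in \cite{DKP26,VPHK26}, we rely on the fact that moments of degree $O(k)$ detect a shift of size $\delta$. The algorithm of \cite{DKP26} combines list decoding, a tournament, dimension reduction and exhaustive search. Ours repeats one step. At the current guess $\nu$, it finds the squared polynomial whose expectation under $\cN(\nu,I_d)$ is largest relative to its empirical average. It then moves $\nu$ away from the region that this polynomial emphasizes, and Jensen's inequality shows that this makes progress. Descent along a direction correlated with the error is familiar from heavy-tailed mean estimation \cite{CFB19}.

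\section{Preliminaries}

\paragraph{Basic Notation}
Logarithms are natural. We write $\phi$ and $\phi_d$ for the densities of $\cN(0,1)$ and $\cN(0,I_d)$, and $Z,G$ for independent $\cN(0,1)$ variables. For functions, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the $L^2$ inner product and norm under the standard Gaussian. The notation $O(t^{m+1})$ always refers to $t\to0$ with all other parameters fixed.

\paragraph{Hermite Analysis}
We use two textbook facts \cite[Chapters 9 and 11]{OD14}. The second is needed only for the algorithm.

\begin{fact}\label{fact:hermite}
The Hermite polynomials $h_j$, defined by $e^{tx-t^2/2}=\sum_{j\ge0}h_j(x)t^j/\sqrt{j!}$, have degree $j$ and form an orthonormal basis of $L^2(\cN(0,1))$. For unit vectors $v,v'$ and $X\sim\cN(0,I_d)$, we have $\E[h_j(v^\top X)h_l(v'^\top X)]=(v^\top v')^j\,\mathbf 1(j=l)$.
\end{fact}

\begin{fact}\label{fact:poly}
If $p$ is a polynomial of degree at most $K$ and $X\sim\cN(\nu,I_d)$, then $\E\|\nabla p(X)\|_2^2\le K\,\E[p(X)^2]$ and $\E[p(X)^4]\le9^K\,\E[p(X)^2]^2$.
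\end{fact}

\section{Statistical Query Lower Bound: Proof of Theorem~\ref{thm:SQ}}\label{sec:SQ}

The theorem rests on a one-dimensional statement.

\begin{proposition}[Moment Matching]\label{prop:match}
Let $\eps\in(0,1)$ and $\delta>0$, and let $m$ be a positive integer with $m\le\eps^2/(64\delta^2)$. There are a probability density $A$ on $\R$ and a number $\kappa$ such that:
\begin{enumerate}[label=(\alph*),nosep]
\item $(1-\eps)\phi(x-\delta)\le\kappa A(x)\le\phi(x-\delta)$ for all $x$;
\item the first $m$ moments of $A$ equal those of $\cN(0,1)$;
\item $\int A^2/\phi\le3$.
\end{enumerate}
\end{proposition}

We first give the standard deduction of the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:SQ}]
Let $\tau=d^{-m/8}$. We may assume $d\ge256$, since otherwise $e^{\sqrt d/8}/9<1$ and at least one query is needed.

\emph{The instances.} Let $g=A/\phi-1$ and $g_v(x)=g(v^\top x)$. Let $Q_0$ and $Q_v$ have densities $\kappa\phi_d$ and $\kappa\phi_d\cdot(1+g_v)$ on $\R^d$, each with mass $1-\kappa$ on $\perp$. Integrating (a) gives $1-\eps\le\kappa\le1$, so $Q_0$ is an $\eps$-corrupted version of $\cN(0,I_d)$. Evaluating (a) at $v^\top x$ and multiplying by $\phi_d(x)/\phi(v^\top x)$ shows that $Q_v$ is an $\eps$-corrupted version of $\cN(\delta v,I_d)$. By (b) and (c), $g=\sum_{j>m}a_jh_j$ with $\sum_j a_j^2\le2$. Hence Fact~\ref{fact:hermite} gives
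\begin{equation}\label{eq:corr}
|\langle g_v,g_{v'}\rangle|\le2|v^\top v'|^{m+1}.
\end{equation}

\emph{One query.} Let $v,v'$ be independent and uniform on $\{\pm d^{-1/2}\}^d$, and fix a query $\psi$. Let $\sigma(v)$ be the sign of $\E_{Q_v}[\psi]-\E_{Q_0}[\psi]=\kappa\langle\psi,g_v\rangle$ if this difference exceeds $\tau$ in absolute value, and $0$ otherwise. Put $\alpha=\Pr[\sigma(v)\ne0]$, so that $\alpha\tau\le\langle\psi,\E_v[\sigma(v)g_v]\rangle$. By Cauchy--Schwarz, \eqref{eq:corr} and Hoeffding's inequality,
\[
\alpha^2\tau^2\le\E\big[\sigma(v)\sigma(v')\langle g_v,g_{v'}\rangle\big]
\le2\alpha^2d^{-(m+1)/4}+2\,\Pr\big[|v^\top v'|>d^{-1/4}\big]
\le\tfrac12\alpha^2\tau^2+4e^{-\sqrt d/2}.
\]
Since $\tau^{-2}=e^{(m\log d)/4}\le e^{\sqrt d/4}$, we get $\alpha\le3e^{-\sqrt d/8}$.

\emph{Many queries.} Suppose the algorithm makes at most $N$ queries, all of tolerance at least $\tau$. Let the oracle answer $\E_{Q_0}[\psi]$ whenever this is valid, and the true expectation otherwise. Once the algorithm's coins are fixed, its queries on $Q_0$ form a fixed sequence. By a union bound, its run on $Q_v$ is identical except with probability $3Ne^{-\sqrt d/8}$ over $v$. The probabilities of accepting $Q_0$ and $Q_v$ must differ by at least $1/3$, so $N\ge e^{\sqrt d/8}/9$.
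\end{proof}

\subsection{Proof of Proposition~\ref{prop:match}}

The following lemma prescribes the Taylor coefficients of the Gaussian smoothing of a bounded function.

\begin{lemma}\label{lem:key}
Let $m\ge1$ and let $b(t)=\sum_{j=0}^mb_jt^j$ be a real polynomial. There is a real trigonometric polynomial $u$ such that
\[
\E[u(t+Z)]=b(t)+O(t^{m+1})\qquad\text{and}\qquad
\sup_{x\in\R}|u(x)|\le\sqrt2\,\sum_{j=0}^m|b_j|\big(\pi\sqrt{m/2}\big)^j .
\]
\end{lemma}

\begin{proof}
Let $R=\sqrt{2m}$ and expand $b(R\arcsin s)=\sum_{l\ge0}c_ls^l$. The Taylor coefficients of $\arcsin$ are nonnegative and sum to $\pi/2$, so $\sum_l|c_l|\le\sum_j|b_j|(\pi R/2)^j$. Define
\[
F(t)=\sum_{l=0}^mc_l\sin^l(t/R),\qquad u(x)=\E[F(x+iG)].
\]
Substituting $s=\sin(t/R)$ shows that $F(t)=b(t)+O(t^{m+1})$.

The function $F$ is a finite combination of exponentials $e^{i\omega t}$ with $\omega\in\R$, and hence so is $u$. Moreover $u$ is real, because $G$ is symmetric. Since $\E[e^{i\omega(Z+iG)}]=e^{-\omega^2/2}e^{\omega^2/2}=1$, we have $\E[u(t+Z)]=F(t)$. This is the first claim.

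For the second, use $|\sin(x+iy)|\le\cosh y\le e^{y^2/2}$. For $l\le m$ it gives
\[
\E\big|\sin\big((x+iG)/R\big)\big|^l\le\E\big[e^{mG^2/(2R^2)}\big]=\E\big[e^{G^2/4}\big]=\sqrt2 ,
\]
so $|u(x)|\le\sqrt2\sum_l|c_l|$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:match}]
Apply Lemma~\ref{lem:key} to $b(t)=\sum_{j=1}^m(-\delta t)^j/j!$. As $\delta\sqrt m\le\eps/8$, we obtain
\[
|u|\le\sqrt2\,\big(e^{\pi\delta\sqrt{m/2}}-1\big)\le\sqrt2\,\big(e^{0.28\eps}-1\big)\le\eps/2 .
\]
Set $w=1+u$, $A(x)=w(x-\delta)\phi(x-\delta)$ and $\kappa=1-\eps/2$. Then $1-\eps\le\kappa w\le1$, which is (a). Next, $\E[w(t+Z)]=e^{-\delta t}+O(t^{m+1})$ and $e^{tz}\phi(z)=e^{t^2/2}\phi(z-t)$, so
\begin{equation}\label{eq:mgf}
\int e^{tx}A(x)\dd x=e^{\delta t+t^2/2}\,\E[w(t+Z)]=e^{t^2/2}+O(t^{m+1}).
\end{equation}
Comparing Taylor coefficients shows that $A$ has mass one and satisfies (b). Finally, $\delta\le1/8$ gives $\int A^2/\phi\le\frac94\int\phi(x-\delta)^2/\phi(x)\dd x=\frac94e^{\delta^2}\le3$, which is (c).
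\end{proof}

This completes the proof of Theorem~\ref{thm:SQ}.

\section{Efficient Mean Estimation: Proof of Theorem~\ref{thm:alg}}\label{sec:alg}

This section is independent of Section~\ref{sec:SQ}. Since $\delta\le\eps\le\min(1,L)$, we have $k\ge\max(1,L)$. Let $K=\lceil36^2k\rceil$, and let $\cP$ be the space of polynomials on $\R^d$ of degree at most $K$. Its dimension is $D\le(d+1)^K$. We write $\E_\nu$ for expectation under $\cN(\nu,I_d)$, and for samples $x_1,\dots,x_n$ we put $\hE[f]=\frac1n\sum_{i:\,x_i\ne\perp}f(x_i)$.

\subsection{Structural Lemma}

The next lemma plays the role of \cite[Proposition 4.1]{DKP26}.

\begin{lemma}\label{lem:struct}
If $r=\|\nu-\mu\|_2\in(0,\sqrt K]$, then some nonzero $q\in\cP$ has $\E_\nu[q^2]\ge e^{2r\sqrt K/3}\,\E_\mu[q^2]$.
\end{lemma}

\begin{proof}
For $a>0$ let $M_j(a)=\E[(Z+a)^j]>0$. Integration by parts gives $M_{j+1}=aM_j+jM_{j-1}$. Thus $M_{2K-2}\le M_{2K-1}/a$, and so $M_{2K}\le(a+2K/a)M_{2K-1}$. For $a\in[\sqrt K,2\sqrt K]$ we have $a+2K/a\le3\sqrt K$, and therefore
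\[
(\log M_{2K})'=2K\,M_{2K-1}/M_{2K}\ge\tfrac23\sqrt K .
\]
Take $v=(\nu-\mu)/r$ and $q(x)=(v^\top(x-\mu)+\sqrt K)^K$. Then $\E_\mu[q^2]=M_{2K}(\sqrt K)$ and $\E_\nu[q^2]=M_{2K}(\sqrt K+r)$.
\end{proof}

\subsection{Algorithm Description}

The procedure is Algorithm~\ref{alg:main}. Line~\ref{line:eig} is a $D\times D$ generalized eigenvalue problem. In the monomial basis, its two matrices consist of Gaussian moments and empirical moments. If the empirical matrix is singular, the algorithm returns $0$. We count real arithmetic operations and treat spectral decomposition as a polynomial-time primitive, as \cite{DKP26} do.

\begin{algorithm}[h]
\caption{Eigenvector descent}\label{alg:main}
\begin{algorithmic}[1]
\State Draw $n=\lceil10\cdot9^KD^2/(\eps(1-\eps))^2\rceil$ samples, and let $\nu$ be the mean of the visible ones.
\For{$T=\lceil16K/\delta^2\rceil$ rounds}
\State Find $p\in\cP$ minimizing $\hE[p^2]$ subject to $\E_\nu[p^2]=1$.\label{line:eig}
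\State Set $s\gets\E_\nu[(x-\nu)\,p(x)^2]/(2\sqrt K)$, and then $\nu\gets\nu-\frac{\delta}{12}s$.
\EndFor
\State \textbf{return} $\nu$.
\end{algorithmic}
\end{algorithm}

\subsection{Proof of Correctness}

\begin{lemma}[Concentration]\label{lem:conc}
With probability at least $0.9$,
\begin{equation}\label{eq:good}
e^{-2L}\,\E_\mu[p^2]\le\hE[p^2]\le e^{L}\,\E_\mu[p^2]\qquad\text{for all }p\in\cP.
\end{equation}
\end{lemma}

\begin{proof}
Let $p_1,\dots,p_D$ be a basis of $\cP$ that is orthonormal under $\cN(\mu,I_d)$, and let $H=(\hE[p_ip_j])_{i,j}$. Definition~\ref{def:model} gives $(1-\eps)I\preceq\E[H]\preceq I$. By Cauchy--Schwarz and Fact~\ref{fact:poly}, each entry of $H$ has variance at most $\E_\mu[p_i^2p_j^2]/n\le9^K/n$. By Markov's inequality, $\|H-\E[H]\|_{\mathrm F}\le\eps(1-\eps)$ with probability at least $0.9$. In that case $(1-\eps)^2I\preceq H\preceq(1+\eps)I$, which implies \eqref{eq:good}.
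\end{proof}

\begin{lemma}[Descent direction]\label{lem:descent}
Assume \eqref{eq:good}, and let $r=\|\nu-\mu\|_2$ at the start of a round. Then $\|s\|_2\le1$. If $\delta/2\le r\le\sqrt K/3$, then also $s^\top(\nu-\mu)\ge r/6$.
\end{lemma}

\begin{proof}
Integration by parts gives $s=\E_\nu[p\nabla p]/\sqrt K$, so $\|s\|_2\le1$ by Cauchy--Schwarz and Fact~\ref{fact:poly}. For the second claim, we bound $\E_\mu[p^2]$ from both sides. Take $q$ from Lemma~\ref{lem:struct}, scaled so that $\E_\nu[q^2]=1$. By \eqref{eq:good} and the choice of $p$,
\[
\E_\mu[p^2]\le e^{2L}\,\hE[p^2]\le e^{2L}\,\hE[q^2]\le e^{3L}\,\E_\mu[q^2]\le e^{3L-2r\sqrt K/3}.
\]
Jensen's inequality for the probability density $p(x)^2\phi_d(x-\nu)$ gives
\[
\E_\mu[p^2]=\E_\nu\big[p(x)^2e^{(\mu-\nu)^\top(x-\nu)-r^2/2}\big]\ge e^{2\sqrt K\,s^\top(\mu-\nu)-r^2/2}.
\]
Hence $2\sqrt K\,s^\top(\nu-\mu)\ge\frac23r\sqrt K-3L-\frac12r^2$. In the stated range, $3L\le\delta\sqrt K/12\le r\sqrt K/6$ and $\frac12r^2\le r\sqrt K/6$. The right side is therefore at least $r\sqrt K/3$.
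\end{proof}

\paragraph{Error analysis}
Assume \eqref{eq:good}, and let $r_t$ be the error after $t$ rounds. Write the initial error vector as $r_0v$ with $\|v\|_2=1$, and let $j=\lceil L\rceil\le2k$. By Jensen's inequality and \eqref{eq:good},
\[
r_0^{2j}\le\frac{\hE[(v^\top(x-\mu))^{2j}]}{\hE[1]}\le e^{3L}(2j-1)!!\le(e^3j)^j ,
\]
so $r_0^2\le2e^3k\le K/9$. If $\delta/2\le r_t\le\sqrt K/3$, then Lemma~\ref{lem:descent} gives
\[
r_{t+1}^2\le r_t^2-\frac{\delta r_t}{36}+\frac{\delta^2}{144}\le r_t^2-\frac{\delta^2}{144}.
\]
If $r_t<\delta/2$, then $r_{t+1}\le r_t+\delta/12\le\delta$. By induction, $r_t^2\le\max(K/9-t\delta^2/144,\ \delta^2)$ for all $t$. In particular $r_T\le\delta$.

\paragraph{Complexity}
Since $(1-\eps)^{-1}=e^L\le e^k$, we have $n=(2d)^{O(k)}/\eps^2$. There are $T=O(k^2/\eps^2)=O(n)$ rounds, and each takes time $\poly(n,d)$. This proves Theorem~\ref{thm:alg}.\qed

\section{Conclusions}

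The information--computation gap of \cite{DKP26} already appears for a very regular adversary, whose deletion probability is a smooth periodic function of one linear projection of the sample. Lemma~\ref{lem:key} makes no reference to mean estimation. It would be interesting to know which other SQ lower bounds can use it in place of a Legendre correction.

\begin{thebibliography}{DGKPX26}

\bibitem[AGGW20]{AGGW20}
J.~van Apeldoorn, A.~Gily\'en, S.~Gribling, and R.~de Wolf.
Quantum SDP-solvers: Better upper and lower bounds.
\emph{Quantum}, 4:230, 2020.

\bibitem[BBHLS21]{BBHLS21}
M.~Brennan, G.~Bresler, S.~B. Hopkins, J.~Li, and T.~Schramm.
Statistical query algorithms and low-degree tests are almost equivalent.
In \emph{COLT}, 2021.

\bibitem[BHA26]{BHA26}
P.~Brearley, T.~L. Howarth, and B.~Adcock.
Fourier extensions for matrix-function block encodings with error-independent subnormalization bounds.
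arXiv:2601.18024, 2026.

\bibitem[CFB19]{CFB19}
Y.~Cherapanamjeri, N.~Flammarion, and P.~L. Bartlett.
Fast mean estimation with sub-Gaussian rates.
In \emph{COLT}, 2019.

\bibitem[CKK26]{CKK26}
C.~Caramanis, A.~Kalavasis, and A.~Kouridakis.
Statistical obstructions and algorithms in learning with partial missingness.
arXiv:2612.36050, 2026.

\bibitem[DGKPX26]{DGKPX26}
I.~Diakonikolas, C.~Gao, D.~M. Kane, A.~Pensia, and D.~Xie.
Robust regression with adaptive contamination in response: Optimal rates and computational barriers.
arXiv:2604.04228, 2026.

\bibitem[DKP26]{DKP26}
I.~Diakonikolas, D.~M. Kane, and T.~Pittas.
High-dimensional Gaussian mean estimation under realizable contamination.
In \emph{COLT}, PMLR 336:1814--1856, 2026. Statement numbers refer to arXiv:2603.16798.

\bibitem[DKRS23]{DKRS23}
I.~Diakonikolas, D.~M. Kane, L.~Ren, and Y.~Sun.
SQ lower bounds for non-Gaussian component analysis with weaker assumptions.
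In \emph{NeurIPS}, 2023. arXiv:2403.04744.

\bibitem[DKS17]{DKS17}
I.~Diakonikolas, D.~M. Kane, and A.~Stewart.
Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures.
In \emph{FOCS}, 2017.

\bibitem[FGRVX17]{FGRVX17}
V.~Feldman, E.~Grigorescu, L.~Reyzin, S.~Vempala, and Y.~Xiao.
Statistical algorithms and a lower bound for detecting planted cliques.
\emph{Journal of the ACM}, 64(2), 2017.

\bibitem[HW55]{HW55}
I.~I. Hirschman and D.~V. Widder.
\emph{The Convolution Transform}.
Princeton University Press, 1955.

\bibitem[Kea98]{Kea98}
M.~Kearns.
Efficient noise-tolerant learning from statistical queries.
\emph{Journal of the ACM}, 45(6):983--1006, 1998.

\bibitem[MVBWS24]{MVB24}
T.~Ma, K.~A. Verchand, T.~B. Berrett, T.~Wang, and R.~J. Samworth.
Estimation beyond Missing (Completely) at Random.
arXiv:2410.10704, 2024.

\bibitem[O'D14]{OD14}
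R.~O'Donnell.
\emph{Analysis of Boolean Functions}.
Cambridge University Press, 2014.

\bibitem[VPHK26]{VPHK26}
K.~A. Verchand, A.~Pensia, S.~Haque, and R.~Kuditipudi.
High-dimensional estimation with missing data: Statistical and computational limits.
arXiv:2603.16712, 2026.

\end{thebibliography}

\appendix

\section{A Sharper Lower Bound as $\eps\to1$}\label{app:large}

The exponent in \cite[Theorem 1.3]{DKP26} stays bounded as $\eps\to1$, while the informal discussion there has exponent $\widetilde\Omega(k)$. Combining their cutoff idea with Lemma~\ref{lem:key} gives this stronger form too, again with no logarithmic loss.

\begin{theorem}
If $\delta\le1/8$, then Proposition~\ref{prop:match} and Theorem~\ref{thm:SQ} hold with the condition $m\le\eps^2/(64\delta^2)$ replaced by $m\le k/2500$.
\end{theorem}

\begin{proof}
The deduction of Theorem~\ref{thm:SQ} used the bound on $m$ only through (a)--(c), so it suffices to prove these. If $L\le1$, then $\eps\ge L/2$ and Proposition~\ref{prop:match} applies as it stands. So let $L>1$, and note that $k\ge2500$.

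Let $\ell(z)=\phi(z+\delta)/\phi(z)=e^{-\delta z-\delta^2/2}$, so that $\E[\ell(t+Z)]=e^{-\delta t}$. Put $\rho(z)=(\ell(z)-1)\,\mathbf 1(|z|>\sqrt k/5)$. The function $\ell-\rho$ equals $\ell$ for $|z|\le\sqrt k/5$ and $1$ elsewhere, so its values lie in $[e^{-L/4},e^{L/4}]$. By Cauchy--Schwarz,
\[
\|\rho\|\le\E[(\ell(Z)-1)^4]^{1/4}\,\Pr\big[|Z|>\sqrt k/5\big]^{1/4}\le(e^{3\delta^2/2}+1)(2e^{-k/50})^{1/4}\le3e^{-k/200}.
\]
Fact~\ref{fact:hermite} gives $\E[\rho(t+Z)]=\sum_j\langle\rho,h_j\rangle t^j/\sqrt{j!}$. Apply Lemma~\ref{lem:key} to the terms of degree at most $m$. By Cauchy--Schwarz again, the resulting $u$ satisfies
\[
|u|\le\sqrt2\,\|\rho\|\,e^{\pi^2m/4}\le5e^{-k/400}\le\tfrac14e^{-\sqrt k/16}\le\tfrac14e^{-L/2}.
\]
Since $e^{L/4}\ge5/4$, the function $w=\ell-\rho+u$ takes values in $[e^{-L/2},e^{L/2}]$. It also satisfies $\E[w(t+Z)]=e^{-\delta t}+O(t^{m+1})$.

Set $A(x)=w(x-\delta)\phi(x-\delta)$ and $\kappa=e^{-L/2}$. Then (a) holds, and \eqref{eq:mgf} shows that $A$ has mass one and satisfies (b). Finally, $A(x)\le\max(\phi(x),\phi(x-\delta))+\frac14\phi(x-\delta)$, so
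\[
\Big(\int A^2/\phi\Big)^{1/2}\le\sqrt{1+e^{\delta^2}}+\tfrac14e^{\delta^2/2}\le\sqrt3 ,
\]
which is (c).
\end{proof}

\end{document}
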